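# Valuing Pilot Data by its Uncertainty and Adaptivity in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that has run a pilot study needs to know how many more participants to recruit. For linear contextual bandits, Jörke et al. answer by subtracting an equivalent sample size from a fixed budget. We show that the saving can be multiplicative. It depends on the pilot's average uncertainty $u$ and on its adaptivity $b$, the logarithm of the number of action sequences it could have produced. Suppose each context has at most $K$ actions whose features span at most $\kappa$ of the $d$ dimensions, and let $\ell=\min\{\log 2K,\kappa\}$. Assume bounded features and mean rewards, sub-Gaussian noise, small regularization and constant confidence. If $\ell\lesssim\epsilon^2/u^2\lesssim b$, a non-adaptive follow-up that down-weights the pilot finds an $\epsilon$-optimal policy from $O(\kappa\ell b u^2/\epsilon^4)$ samples, with no further coverage condition. For every $b\le d$, over parameters of norm at most $\sqrt d$ and undisclosed pilot policies, this is minimax optimal up to universal constants whenever it is below the pilot-free rate $d\ell/\epsilon^2$. For unrestricted adaptivity and $\epsilon\lesssim d^{-1/2}$, the corresponding bound is optimal up to logarithms even with unit-norm parameters and a known pilot policy.

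**Keywords:** linear contextual bandits, experimental design, pure exploration, adaptively collected data

## 1 Introduction

Experiments on personalized interventions are usually budgeted after a pilot. The main study tends to follow a fixed, auditable protocol, but the pilot often does not. Treatments are dropped, enrollment stops early, or a bandit algorithm makes the assignments. A useful forecast must therefore account both for how much the pilot measured and for how freely it reacted to its own outcomes.

Jörke et al. [5] gave such a forecast by extending the sampler-planner algorithm of Zanette et al. [15]. They assign the pilot an equivalent index $\widetilde n$ and show that $N-\widetilde n$ further samples suffice, where $N=\widetilde O(d\beta/\epsilon^2)$ and $\beta$ is a squared confidence radius. For an arbitrary adaptive pilot, $\beta$ is of order $d$. Their bound then saves at most a factor of two until $\widetilde n$ reaches $N/2$. With few actions it is often better to discard the pilot, because the designs of Ruan et al. [12] and Zhang et al. [16] need only $\widetilde O(d\log K/\epsilon^2)$ fresh samples.

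Other work treats neighboring questions. Wagenmaker and Pacchiano [14] use offline data to shorten adaptive exploration in linear MDPs. Recently, Chandak et al. [2] characterized fixed-design pure exploration with offline data in non-contextual linear bandits. They require the offline data to come from a fixed design, and point to adaptive offline data as a difficulty. In regression, Khamaru et al. [6] and Lattimore [8] show that adaptivity can inflate the error in one coordinate by $\sqrt d$, and Lin et al. [10] tie the inflation to the number of adaptive coordinates. These results do not say how much fresh data removes it.

In this work, we answer that question for pilots ranging from non-adaptive to fully adaptive. Our upper bound recovers the theorem of [5] up to logarithms, and can improve on both it and the pilot-free rate by a polynomial factor. For example, take two actions, a unit-norm parameter and an adaptive pilot with $\widetilde n=d^{3/2}/\epsilon^2$. The two earlier guarantees are $\widetilde O(d^2/\epsilon^2)$ and $\widetilde O(d/\epsilon^2)$, while ours is $\widetilde O(\sqrt d/\epsilon^2)$. We also prove matching lower bounds under the conditions given in Section 4.

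## 2 Setting

Contexts $s$ are drawn from a distribution $\mu$. An action $a\in\mathcal A_s$ has a known feature $\phi(s,a)\in\mathbb R^d$ and yields reward $\phi(s,a)^\top\theta^\star+\eta$. A policy $\pi$ is $\epsilon$-optimal if

$$\mathbb E_{s\sim\mu}\Big[\max_a\phi(s,a)^\top\theta^\star-\phi(s,\pi(s))^\top\theta^\star\Big]\le\epsilon .$$

Each context has a compact set of at most $K\in[2,\infty]$ features, spanning at most $\kappa\le\min\{K,d\}$ dimensions. We write $\ell=\min\{\log 2K,\kappa\}\ge1$. The letters $c,C$ denote positive universal constants.

**Initial Data:** The pilot $\mathcal D_{\rm init}=\{(s_t,a_t,r_t)\}$ is collected by a possibly adaptive policy with a private random seed. Its length may be an almost surely finite stopping time. With $\phi_t=\phi(s_t,a_t)$ and $\lambda>0$, let

$$\Sigma_0=\lambda I+\sum_t\phi_t\phi_t^\top,\qquad \hat\theta_0=\Sigma_0^{-1}\sum_t\phi_tr_t,\qquad U(\Sigma_0)=\mathbb E_{s\sim\mu}\max_a\|\phi(s,a)\|_{\Sigma_0^{-1}} .$$

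The uncertainty $U(\Sigma_0)$ is the quantity from which [5] compute their index. The learner also has independent offline contexts, split into $\mathcal C_{\rm eval}$ and $\mathcal C_{\rm offline}$.

Let $u>0$ be an upper bound on $U(\Sigma_0)$ computed from the pilot's features and $\mathcal C_{\rm eval}$. If this bound can fail, its failure probability is added to $\delta$ below. For instance, by (F5) in Section 5, twice the empirical average over $\mathcal C_{\rm eval}$ plus $2\log(1/\delta)/(\sqrt\lambda|\mathcal C_{\rm eval}|)$ fails with probability at most $\delta$. We set

$$\rho=\epsilon^2/u^2 .$$

**Adaptivity:** The pilot has *adaptivity at most $b$* if, once its context stream and seed are fixed, at most $e^b$ action sequences can occur as the rewards vary. This is the description-length measure of adaptive data analysis [3]. A non-adaptive pilot has $b=0$. A pilot with $i$ interim analyses, each choosing among $A$ protocols, has $b\le i\log A$. The learner knows $b$, which may be $\infty$, but need not know the policy. For a confidence level $\delta\in(0,1)$, define

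$$\gamma=\min\{b,\ \log\det(\Sigma_0/\lambda)\}+\lambda B^2+\log(8/\delta).$$

**Assumptions:** We assume $\|\phi(s,a)\|_2\le1$, $\|\theta^\star\|_2\le B$ and $|\phi(s,a)^\top\theta^\star|\le1$. Each context is independent of everything before it. The noise is 1-sub-Gaussian given the past and the current context and action. A follow-up experiment is *non-adaptive* if its actions do not depend on its own rewards.

## 3 Algorithm

The algorithm collects data with one fixed policy and gives the pilot a weight $\tau\in(0,1]$, as in a power prior [4]. A small weight lets fresh data override the pilot's selection bias. A large weight keeps the variance low. The main result balances the two.

### 3.1 Discounted Sampler

By the Kiefer–Wolfowitz theorem [7], each context has an action distribution $\pi^G(s)$ such that

$$\phi(s,a)\phi(s,a)^\top\preceq\kappa\,\mathbb E_{a'\sim\pi^G(s)}\big[\phi(s,a')\phi(s,a')^\top\big]\quad\text{for all }a. \tag{1}$$

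Uniform randomization satisfies (1) with $K$ in place of $\kappa$. Let $\Lambda=\tau\Sigma_0$, and let $J$ be the smallest odd integer that is at least $32\log(4/\delta)$.

> **Algorithm 1** Discounted Sampler
>
> **input:** $\mathcal D_{\rm init}$, weight $\tau$, block length $n$, exploration policy $\pi^e$
>
> **for** $j=1,\dots,J$: play $\pi^e$ on $n$ fresh contexts, observe features $x_i$ and rewards $y_i$, and set
> $$\hat\theta_j=\Big(\Lambda+\sum_{i}x_ix_i^\top\Big)^{-1}\Big(\Lambda\hat\theta_0+\sum_ix_iy_i\Big)$$
> **output:** $\widehat\pi(s)=\operatorname{argmax}_a\operatorname{median}_j\phi(s,a)^\top\hat\theta_j$

### 3.2 Planner

A planner is needed only when the pilot is too weak to help. We use that of [5, 15], with clipped updates as in [16]. Let

$$L=\log\Big(\frac{8dn}{\delta}\Big(1+\frac1{\tau\lambda}\Big)\Big),\quad T=\frac n{48L},\quad M=\Big\lceil n\max\Big\{1,\frac d{\tau\lambda}\Big\}\Big\rceil,\quad\alpha=\frac TM .$$

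> **Algorithm 2** Planner
>
> **input:** $s_1,\dots,s_M$ from $\mathcal C_{\rm offline}$, and $A_1=\Lambda$
>
> **for** $m=1,\dots,M$:
> - $\pi_m(s)=\operatorname{argmax}_a\|\phi(s,a)\|_{A_m^{-1}}$
> - $f_m(s)=\phi(s,\pi_m(s))/\max\{1,\|\phi(s,\pi_m(s))\|_{A_m^{-1}}\}$
> - $A_{m+1}=A_m+\alpha f_m(s_m)f_m(s_m)^\top$
>
> **output:** $\pi_{\rm mix}=\frac12\pi^G+\frac1{2M}\sum_m\pi_m$

## 4 Main Result

Our first theorem bounds the follow-up size $Jn=O(n\log(4/\delta))$.

**Theorem 1.** *There is a universal constant $C$ such that the following holds under the assumptions of Section 2. Let $\epsilon\le1$. After seeing the pilot's features, run Algorithm 1 with any applicable row below. Then $\widehat\pi$ is $\epsilon$-optimal with probability at least $1-\delta$.*

| | Condition | $\tau$ | $\pi^e$ | Block length |
|---|---|---|---|---|
| (i) | $\rho\ge C(\ell+\gamma)$ | $1$ | none | $n=0$ |
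| (ii) | $\rho\ge C\ell$ | $C\ell/\rho$ | $\pi^G$ | $n\ge C^2\kappa\ell\gamma\,u^2/\epsilon^4$ |
| (iii) | none | $\ell/(\ell+\gamma)$ | $\pi_{\rm mix}$ | $n\ge Cd\ell\min\{\kappa,L^2\}/\epsilon^2$ |

*If mean rewards are only bounded by some $R\ge1$, such as $\max\{1,B\}$, the same holds with $\ell+R^2$ in place of $\ell$.*

Row (ii) is the new rate, and it uses no planner. To compare with [5], note that the planner analysis of [15] gives $U(\Sigma_0)^2=\widetilde O(d/\widetilde n)$. In terms of the equivalent index, row (ii) therefore asks for

$$\widetilde O\big(\kappa\ell\gamma d/(\widetilde n\,\epsilon^4)\big)$$

samples. The index divides the cost, whereas in [5] it is subtracted.

Theorem 1 also recovers the guarantee of [5] up to logarithms. Their $\beta$ is the radius of [15], which is $\widetilde O(d+\lambda B^2)$ in general; its smaller value $\log|\mathcal S\times\mathcal A|$ is derived for i.i.d. data. In either case $\ell+\gamma=\widetilde O(\beta)$. If $\widetilde n\ge N/2$, row (i) applies. Otherwise $N-\widetilde n\ge N/2$ covers row (iii). For $\lambda\le d$, that row uses $M=\widetilde O(d^2(\ell+\gamma)/(\lambda\epsilon^2))$ offline contexts, no more than in [5].

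Our second theorem gives lower bounds for any learner, including one that knows $\mu$ and uses the pilot's rewards to design its follow-up.

**Theorem 2.** *Let $d\ge8$, $\epsilon\le1/32$ and $\lambda,u>0$. Suppose a learner with a non-adaptive follow-up of length $N$ is $\epsilon$-optimal with probability at least $3/4$ on every instance and pilot in one of the classes below. In each class, $U(\Sigma_0)\le u$ almost surely.*

*(a) Let $B=\sqrt d$, and let the pilot be any policy of adaptivity at most $b\le d$. If $\ell\le\rho\le cb$, then*
$$N\ge\frac{c\,\ell}{\epsilon^2}\min\Big\{d,\frac{\kappa b}{\rho}\Big\}.$$

*(b) Let $B=\sqrt d$, and let the pilot be non-adaptive. If $\rho\le c\ell/\log2\kappa$, then $N\ge cd\ell/\epsilon^2$.*

*(c) Let $B=1$, and let the pilot be any adaptive policy, disclosed to the learner. If $\epsilon\le1/(32\sqrt d)$, $\kappa\le cd/\log d$ and $\rho\le cd$, then*
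$$N\ge\frac{c\,d\ell}{\epsilon^2}\min\Big\{\frac1{\log d},\frac\kappa\rho\Big\}.$$

*For adaptive follow-ups, the same bounds hold after division by $\log2\kappa$.*

Taking $\delta=1/4$ in Theorem 1 gives the following minimax rates.

**Corollary 3.** *Let $d\ge8$, $\epsilon\le1/32$, $B=\sqrt d$, $\lambda\le1/d$ and $b\le d$. Let $N^\star$ be the smallest non-adaptive follow-up length that achieves success probability $3/4$, given $\mu$, on all instances and undisclosed pilots with adaptivity at most $b$ and $U(\Sigma_0)\le u$.*

| Range of $\rho=\epsilon^2/u^2$ | $N^\star$ |
|---|---|
| $\rho\ge C(\ell+b)$ | $0$ |
| $\max\{C\ell,\kappa b/d\}\le\rho\le cb$ | $\Theta(\kappa\ell b\,u^2/\epsilon^4)$ |
| $\ell\le\rho\le\min\{cb,\kappa b/d\}$, or $\rho\le c\ell/\log2\kappa$ | $\Theta(d\ell/\epsilon^2)$, up to a factor $\min\{\kappa,L^2\}$ |

For a bounded number of actions, every entry is sharp up to constants. The corollary leaves open two transition windows, from $c\ell/\log2\kappa$ to $C\ell$ and from $cb$ to $C(\ell+b)$.

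Theorem 2(c) shows that neither large parameters nor secrecy about the pilot is essential. Its pilot plays $O(d^2)$ nonzero features in expectation, so $\gamma=\widetilde O(d)$ with high probability for $1\le\lambda\le d$, and the bound matches Theorem 1 up to logarithms. Larger $\kappa$ is covered by monotonicity, at the cost of one more factor of $\log d$.

All the lower bounds are worst-case statements for a given $u$. The hard pilots are long and use rare contexts, and a particular pilot may be worth more.

## 5 Proofs

Call a random vector $\xi$ 1-sub-Gaussian if $\mathbb Ee^{z^\top\xi}\le e^{\|z\|^2/2}$ for all $z$. We use five known facts.

- **(F1)** Let $\xi$ be 1-sub-Gaussian. If at most $K$ vectors $g_a$ have norm at most $r$ and span at most $\kappa$ dimensions, then $\mathbb E\max_a|g_a^\top\xi|\le r\sqrt{2\ell}$. This is the maximal inequality, or Cauchy–Schwarz on the span.
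- **(F2)** [1, Theorem 1] With probability at least $1-\delta'$, $\|\sum_t\phi_t\eta_t\|^2_{\Sigma_0^{-1}}\le\log\det(\Sigma_0/\lambda)+2\log(1/\delta')$.
- **(F3)** (Talagrand; see [9, Theorem 4.1], applied to the dual ball.) Let $G\le\sigma\|\cdot\|_2$ be a seminorm, $\xi$ be 1-sub-Gaussian and $Z$ be standard Gaussian. Then $G(\xi)\le C(\mathbb EG(Z)+\sigma\sqrt t)$ with probability at least $1-e^{-t}$.
- **(F4)** [13, Theorem 1.1] If $d\times d$ matrices $0\preceq Y_i\preceq3I$ are independent and $\sum_i\mathbb EY_i=\mu_0I$, then $\sum_iY_i\succeq\mu_0I/2$ with probability at least $1-de^{-\mu_0/24}$.
- **(F5)** Let $X_m\in[0,1]$ be adapted, with conditional means $\bar X_m$. Each of $\sum\bar X_m\le2\sum X_m+2t$ and $\sum X_m\le2\sum\bar X_m+t$ holds with probability at least $1-e^{-t}$. This follows from $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^{X}\le e^{2\mathbb EX}$.

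### 5.1 Proof of Theorem 1

Fix the pilot's features and the offline contexts, and hence $\tau$, $n$ and $\pi^e$. Let $x_1,\dots,x_{n+1}$ be i.i.d. features drawn by $\pi^e$. We may take $\pi^e=\pi^G$ in row (i), so $\pi^e\ge\frac12\pi^G$ in every row. Define

$$W=\Lambda+\sum_{i\le n}x_ix_i^\top,\qquad W_+=W+x_{n+1}x_{n+1}^\top,\qquad w(s)=\max_a\|\phi(s,a)\|_{W^{-1}} .$$

Taking expectations over $W$ and an independent $s\sim\mu$, set

$$v=\mathbb E\min\{1,w(s)\},\qquad G(\xi)=\mathbb E\Big[\mathbf 1\{w(s)\le1\}\max_a\big|\tau\,\phi(s,a)^\top W^{-1}\Sigma_0^{1/2}\xi\big|\Big].$$

The seminorm $G$ measures how much of the pilot's error survives the follow-up. Following [2], we control its Gaussian mean and its Lipschitz constant separately. The leave-one-out step is standard for ridge regression [11].

**Lemma 4.** *We have $\mathbb EG(Z)\le\sqrt{2\ell}\,v$ and $G\le\sigma\|\cdot\|_2$, where $\sigma=\min\{U(\Sigma_0),\sqrt{8\kappa\tau/(n+1)}\}$.*

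*Proof.* Since $\Lambda\preceq W$,

$$\|\tau\Sigma_0^{1/2}W^{-1}\phi\|_2^2\le\tau\|\phi\|_{W^{-1}}^2\le\|\phi\|^2_{\Sigma_0^{-1}} .$$

The first inequality and (F1) give the bound on $\mathbb EG(Z)$. The two together give $G\le U(\Sigma_0)\|\cdot\|_2$.

Now put $y=\tau\Sigma_0^{1/2}\xi$, write $x=x_{n+1}$, and take $s$ to be the context of $x$. By Jensen's inequality and (1),

$$G(\xi)^2\le2\kappa\,\mathbb E\big[\mathbf 1\{w(s)\le1\}(x^\top W^{-1}y)^2\big].$$

The Sherman–Morrison formula gives $x^\top W^{-1}y=(1+\|x\|^2_{W^{-1}})\,x^\top W_+^{-1}y$. The factor is at most 2 when $w(s)\le1$. By exchangeability,

$$\mathbb E(x^\top W_+^{-1}y)^2=\frac{\mathbb E\sum_{i\le n+1}(x_i^\top W_+^{-1}y)^2}{n+1}\le\frac{\mathbb E\,y^\top W_+^{-1}y}{n+1}\le\frac{y^\top\Lambda^{-1}y}{n+1}=\frac{\tau\|\xi\|_2^2}{n+1}.\qquad\square$$

**Lemma 5.** *Always $v\le U(\Sigma_0)/\sqrt\tau$ and $v^2\le4\kappa d/(n+1)$. If $\pi^e=\pi_{\rm mix}$, then $v^2\le CdL^2/n$ with probability at least $1-\delta/4$ over $\mathcal C_{\rm offline}$.*

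*Proof.* The first claim follows from $W\succeq\tau\Sigma_0$.

For the second, let $X=\|x_{n+1}\|^2_{W^{-1}}$. Given $W$ and the context $s$ of $x_{n+1}$, we have $X\le w(s)^2$, and $X$ has mean at least $w(s)^2/(2\kappa)$ by (1). Hence

$$\frac{\mathbb E\min\{1,w(s)^2\}}{4\kappa}\le\mathbb E\frac X{1+X}=\mathbb E\|x_{n+1}\|^2_{W_+^{-1}}\le\frac d{n+1},$$

where the last step uses exchangeability.

For the third claim we may assume $T\ge1$, since $v\le1$. Write $\lambda'=\tau\lambda$ and $A=A_{M+1}$. Note that $\alpha\le\min\{1,\lambda'/d\}/(48L)$.

*The planner's uncertainty is small.* The numbers $g_m=\mathbb E_s\min\{1,\max_a\|\phi(s,a)\|^2_{A_m^{-1}}\}$ are non-increasing. They are the conditional means of $X_m=\|f_m(s_m)\|^2_{A_m^{-1}}\in[0,1]$. Moreover,

$$\frac\alpha2\sum_mX_m\le\sum_m\log(1+\alpha X_m)=\log\frac{\det A}{\det\Lambda}\le d\log(1+T/\lambda')\le dL .$$

By (F5), $g_{M+1}\le6dL/T$ with probability at least $1-\delta/8$.

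*The planner's matrix is not too large.* Let $\bar H=\frac1M\sum_m\mathbb E_s[f_m(s)f_m(s)^\top]$ and $D=A-\Lambda-2T\bar H$, so that $\|D\|\le2T$. The unit sphere has a net of radius $\min\{1,\lambda'/(8T)\}$ with at most $e^{dL}$ points. Apply (F5) to $(z^\top f_m(s_m))^2$ at each net point $z$. With probability at least $1-\delta/8$, every net point satisfies $z^\top Dz\le2\alpha dL\le\lambda'/2$. Moving from a net point to a neighboring unit vector adds at most $\lambda'/2$. So $D\preceq\lambda'I\preceq\Lambda$, which means $A\preceq2\bar A$ for $\bar A=\Lambda+T\bar H$.

*The sampler's matrix is large.* Let $\tilde x_i$ be $f_m$ evaluated at the $i$th fresh context if that round uses $\pi_m$, and $0$ if it uses $\pi^G$. Then $\tilde x_i\tilde x_i^\top\preceq x_ix_i^\top$, $\mathbb E\tilde x_i\tilde x_i^\top=\bar H/2$ and $\|\tilde x_i\|^2_{\bar A^{-1}}\le2$. Apply (F4) with $\mu_0=n/(2T)=24L$ to

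$$Y_i=\bar A^{-1/2}\Big(\tilde x_i\tilde x_i^\top+\frac\Lambda{2T}\Big)\bar A^{-1/2}.$$

With probability at least $1-1/n$ we get $\sum_i\tilde x_i\tilde x_i^\top+24L\Lambda\succeq12L\bar A$. This implies $W\succeq\bar A/2\succeq A/4$. Therefore $v^2\le4g_{M+1}+1/n\le CdL^2/n$. $\square$

**Lemma 6.** *Let $\xi=\Sigma_0^{1/2}(\hat\theta_0-\theta^\star)$. With probability at least $1-\delta/2$, $G(\xi)\le C(\sqrt\ell\,v+\sigma\sqrt\gamma)$.*

*Proof.* We have $\xi=\xi'-\lambda\Sigma_0^{-1/2}\theta^\star$, where $\xi'=\Sigma_0^{-1/2}\sum_t\phi_t\eta_t$. The second term contributes at most $\sigma\sqrt\lambda B$ to $G$. By (F2), with probability at least $1-\delta/4$,

$$G(\xi')\le\sigma\sqrt{\log\det(\Sigma_0/\lambda)+2\log(4/\delta)} .$$

If $b<\infty$, condition on the offline contexts, the pilot's context stream and its seed. The noise remains conditionally sub-Gaussian, because future contexts are independent of the past. Each possible finite action sequence $\mathbf a$ determines the features, and hence $\Sigma_0$, $G$, $v$ and $\sigma$. With these deterministic quantities, define

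$$\xi^{\mathbf a}=\Sigma_0^{-1/2}\sum_t\phi(s_t,\mathbf a_t)\,\eta_t\,\mathbf 1\{\text{the first $t$ actions played agree with }\mathbf a\}.$$

Iterated conditioning shows that $\xi^{\mathbf a}$ is 1-sub-Gaussian. It equals $\xi'$ when $\mathbf a$ is the sequence played. By (F3), Lemma 4 and a union bound over the at most $e^b$ sequences,

$$G(\xi')\le C\big(\sqrt\ell\,v+\sigma\sqrt{b+\log(4/\delta)}\big)$$

with probability at least $1-\delta/4$. Take the better of the two bounds. $\square$

*Proof of Theorem 1.* Work on the events of Lemmas 5 and 6. For a block with matrix $W$,

$$\hat\theta_j-\theta^\star=\tau W^{-1}\Sigma_0^{1/2}\xi+W^{-1}\sum_ix_i\eta_i .$$

Let $e_j(s)=\min\{1,\max_a|\phi(s,a)^\top(\hat\theta_j-\theta^\star)|\}$. Contexts with $w(s)>1$ contribute at most $v$ to its mean. On the other contexts, the first term contributes at most $G(\xi)$. The second contributes at most $\sqrt{2\ell}\,v$, by (F1) applied conditionally on the block's features, since $\sum_i(\phi^\top W^{-1}x_i)^2\le\|\phi\|^2_{W^{-1}}$. So, given everything before block $j$, the expectation of $\mathbb E_se_j(s)$ is at most

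$$\bar e=C'\big(\sqrt\ell\,v+\sigma\sqrt\gamma\big)$$

for a universal constant $C'$.

Call block $j$ good if $\mathbb E_se_j(s)\le8\bar e$. By Markov's inequality and the Azuma–Hoeffding inequality, at least $3J/4$ blocks are good with probability at least $1-e^{-J/32}\ge1-\delta/4$. At any $s$, at least $J/4$ good blocks then have $e_j(s)$ at or above the median. Hence

$$\operatorname{median}_je_j(s)\le\frac4J\sum_{j\text{ good}}e_j(s).$$

The loss of $\widehat\pi$ at $s$ is at most $2\operatorname{median}_je_j(s)$, so its suboptimality is at most $64\bar e$.

It remains to substitute the three rows into Lemmas 4 and 5.

- In row (i), $v,\sigma\le u$.
- In row (ii), $\ell v^2\le\ell u^2/\tau=\epsilon^2/C$ and $\sigma^2\gamma\le8\kappa\tau\gamma/n\le8\epsilon^2/C$.
- In row (iii), $\tau\gamma\le\ell$, so $\ell v^2+\sigma^2\gamma=O(d\ell\min\{\kappa,L^2\}/n)$.

In each case $64\bar e\le\epsilon$ once $C$ is large enough. For mean rewards bounded by $R$, truncate $e_j$ at $R$. Contexts with $w(s)>1$ then contribute $Rv$, and nothing else changes. $\square$

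### 5.2 Proof of Theorem 2

We build a family of decision problems and then three pilots that appear to measure them accurately while revealing almost nothing. The adaptive pilots use an idea from [6, 8]: choose the next covariate to cancel the posterior-mean difference between hypotheses. Here the cancellation is exact, uses $\pm1$ rewards, and hides many hypotheses at once.

**Tasks.** Let $\kappa'=\lceil\kappa/8\rceil$. Let $q\le\kappa'$ be the smallest power of two, allowing $q=1$, with $(q+1)^{\lfloor\kappa'/q\rfloor}\le K$. The largest power of two not exceeding $\kappa'$ qualifies, so $q$ exists. Put $p=\lfloor\kappa'/q\rfloor$ and $Q=\max\{2,q\}$. If $q\ge2$, minimality gives $K<(q/2+1)^{3p}\le q^{3p}$. In all cases,

$$\kappa/16\le pq\le\min\{\kappa,d/4\},\qquad p\log Q\ge c\ell,\qquad p\le2\ell. \tag{2}$$

There are $k$ equally likely *target* contexts, each owning $p$ *tasks*. Task $j$ has its own block of coordinates $\theta^\star_j\in\mathbb R^q$, called its *label*. Labels are independent and uniform on $\{e_1,\dots,e_q\}$ if $q\ge2$, and on $\{\pm1\}$ if $q=1$.

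An action at a target context selects an option from $\{0,e_1,\dots,e_q\}$ for each of its tasks. Its feature places $\Delta=16\epsilon/p$ times each selected option in the corresponding block. All rewards are $\pm1$, and target mean rewards lie in $[-1/2,1/2]$. Distinct labels have distinct best options, and any other option loses at least $\Delta$.

Each nonzero feature $x$ that the pilot may need has its own *auxiliary* context, with features $\{0,x\}$. To play $x$, the pilot plays $0$ until that context arrives. The auxiliary contexts have total probability

$$\zeta=\min\Big\{\frac1{100(N+1)},\frac{u\sqrt\lambda}2\Big\}.$$

To meet the norm constraints, we finally multiply the task coordinates of $\theta^\star$ by $\sqrt q$ and divide those of the features by $\sqrt q$. This changes neither the rewards nor the unregularized uncertainties, so we compute in the original coordinates.

**Lemma 7.** *Suppose all rescaled features have norm at most 1, and the pilot has two properties.*

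1. *Almost surely, $\sum_t(\phi_t^\top\vartheta)^2\ge m_0\sum_j\|\vartheta_j\|_2^2$ for all $\vartheta$, where $m_0=2^{10}\rho/p$.*
2. *For each task $j$ and each value of the other labels, the law of the pilot data given $\theta_j^\star$ is within total variation $1/100$ of a law that does not depend on $\theta^\star_j$.*

*Then $U(\Sigma_0)\le u$. Moreover, a learner that succeeds with probability $3/4$ on every member of the family needs $N\ge ck\kappa\ell/\epsilon^2$. For adaptive follow-ups, this bound is divided by $\log2\kappa$.*

*Proof.* By property 1, target features satisfy $\|\phi\|^2_{\Sigma_0^{-1}}\le p\Delta^2/m_0=u^2/4$. Auxiliary contexts add at most $\zeta/\sqrt\lambda\le u/2$ to $U(\Sigma_0)$. This proves the first claim.

Fix a task $j$ and the other labels. Replace the pilot data by the law in property 2, and draw the follow-up contexts from the targets only. This changes the experiment by at most $2/100$ in total variation. Let $P_z$ be the resulting law when $\theta_j^\star=z$, where we also allow $z=0$.

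The laws $P_z$ and $P_0$ differ only in the $N_z$ rounds whose option for task $j$ is not orthogonal to $z$. Each such round contributes at most $\frac43\Delta^2$ to the KL divergence in either direction. Under any one law, $\frac1Q\sum_z\mathbb EN_z\le N/(kq)$. Put

$$\mathcal I=\frac{4N\Delta^2}{3kq},$$

and let $\bar p$ be the probability, averaged over the $Q$ labels, that the output policy selects the best option for task $j$.

For any follow-up, $\frac1Q\sum_z\mathrm{KL}(P_0\|P_z)\le\mathcal I$. Pinsker's inequality gives $\bar p\le1/Q+\sqrt{\mathcal I/2}$. Thus $\bar p\le5/8$ if $\mathcal I\le1/32$.

For a non-adaptive follow-up, the counts have the same law under every $P_z$, so also $\frac1Q\sum_z\mathrm{KL}(P_z\|P_0)\le\mathcal I$. By convexity and data processing, $\bar p>5/8$ would force $\mathcal I>\mathrm{kl}(5/8,1/Q)$, where $\mathrm{kl}$ is the binary divergence. This quantity is at least $\frac1{32}\log Q$: use Pinsker's inequality for $Q=2$, and $\mathrm{kl}(5/8,1/Q)\ge\frac58\log Q-\log2$ for $Q\ge4$. Thus $\bar p\le5/8$ if $\mathcal I\le\frac1{32}\log Q$.

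Let $F\in[0,1]$ be the output policy's probability of selecting a wrong option, averaged over tasks. Under the relevant condition on $\mathcal I$, the original experiment has $\mathbb EF\ge3/8-2/100$. Therefore $\mathbb P(F>1/8)>1/4$. On that event the suboptimality is at least $(1-\zeta)p\Delta F>\epsilon$.

Success thus requires $N\ge ckq\log Q/\Delta^2$, without the factor $\log Q\le\log2\kappa$ for adaptive follow-ups. Now apply (2). $\square$

*Proof of (a).* Choose a power of two $m$ with $32m_0\le m\le64m_0$, which is possible because $\rho\ge\ell\ge p/2$. Let $V$ be a $\max\{q,m\}\times q$ matrix with entries in $\{0,\pm1\}$, with $V^\top V=mI$, and with $m$ nonzero entries in each column. If $m\le q$, take a block-diagonal matrix of $m\times m$ Hadamard blocks. Otherwise, stack $m/q$ copies of a $q\times q$ Hadamard matrix.

For each task $j$ and each row $V_i$, add a new coordinate whose value $\nu$ is an independent fair sign. Write $\psi=V_i^\top\theta_j^\star\in\{0,\pm1\}$. The pilot runs the following probe.

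1. Play the feature with mean reward $\nu/2$, and observe $r_1$.
2. Draw $\omega\in\{\pm1\}$ with mean $-\frac23\psi(\nu-r_1/2)$.
3. Play the feature with mean reward $\nu/2+\omega\psi/4$, and observe $r_2$.

The rule in step 2 varies with the instance. This is allowed, because the class contains every pair of an instance and a pilot policy.

Averaging over $\nu$, the reward $r_1$ is fair, $\mathbb E[\nu\mid r_1]=r_1/2$ and $\operatorname{Var}(\nu\mid r_1)=3/4$. Hence $\mathbb E[\omega\mid r_1]=0$ and $\mathbb E[\omega\nu\mid r_1]=-\psi/2$. It follows that

$$\mathbb E[r_2\mid r_1]=r_1/4,\qquad\mathbb E[\omega r_2\mid r_1]=-\psi/4+\psi/4=0 .$$

These moments determine the law of $(r_1,\omega,r_2)$, and none involves $\psi$. The probes are independent given the labels, so property 2 holds with total variation zero.

For all real $\nu$ and $\psi$, we have $(\nu/2)^2+(\nu/2+\omega\psi/4)^2\ge\psi^2/32$. Summing over rows and using $V^\top V=mI$ gives property 1.

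When $\psi=0$, the sign $\omega$ comes from the seed alone. Only $m$ probes per task have $\psi\ne0$, so the adaptivity is at most $kpm\le2^{16}k\rho$. The dimension is at most $kp(2q+m)$, and we pad with unused coordinates. Take

$$k=\Big\lfloor\min\Big\{\frac b{2^{17}\rho},\frac d{4pq}\Big\}\Big\rfloor\ge1 .$$

Then the adaptivity is at most $b$ and the dimension is at most $d$. After rescaling, $\|\theta^\star\|_2^2\le d$ and all features have norm at most 1. Mean rewards are at most $3/4$ in absolute value. Since $k\kappa\ge c\min\{\kappa b/\rho,d\}$, Lemma 7 proves (a). $\square$

*Proof of (b).* The pilot plays $\sqrt{m_0}\,e_i$ once for each coordinate of each task, which gives property 1. For each task, only one of these rewards differs from a fair coin, and its total variation distance from one is $\sqrt{m_0}/2$. By (2), $p\ge c\ell/\log2\kappa$, so the hypothesis on $\rho$ makes this distance at most $1/100$. Take $k=\lfloor d/(pq)\rfloor$ and apply Lemma 7. $\square$

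*Proof of (c).* Add an intercept coordinate $\theta^\star_0=1$. Let $H_1,\dots,H_q$ be the rows of a Hadamard matrix. For each task $j$, consider the $2q$ linear functionals $\psi=(\theta^\star_0\pm H_i^\top\theta^\star_j)/2$, which take values in $\{0,1\}$. At a general vector $\vartheta$, their squares sum to at least $q\|\vartheta_j\|_2^2/2$.

Give each functional $m$ probes. Each probe has a new coordinate with value $\nu=\psi\chi$, where $\chi$ is an independent fair sign. Let $h=1/(16\lceil\sqrt d\rceil)$, and let $x(X)$ be the feature with mean reward

$$\frac{h(\nu-X\psi)}{1-X^2}.$$

A probe starts from $X_0=0$, plays $x(X_t)$, observes $r_t$, and sets $X_{t+1}=X_t+hr_t$. It stops when $|X_t|=1/2$. This rule does not depend on the instance.

If $\psi=0$, the rewards are fair coins. If $\psi=1$, the mean reward is $h\chi/(1+\chi X_t)$, so a path of length $t$ has probability

$$\prod_{i<t}\frac12\cdot\frac{1+\chi X_{i+1}}{1+\chi X_i}=2^{-t}(1+\chi X_t).$$

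This averages to $2^{-t}$ over $\chi$. So, whatever the labels, the probes are independent stopped simple random walks.

Let $t_0=1/(256h^2)$. Call a probe good if its walk moves less than $1/8$ from its starting point during its first $t_0$ steps, and also during the $t_0$ steps after it first reaches $|X|=3/8$. By Kolmogorov's maximal inequality, each condition fails with probability at most $1/4$. For a good probe, pair the steps of the two windows. Paired positions differ by at least $1/8$. Hence, for all real $\nu$ and $\psi$, the probe contributes at least

$$t_0h^2\cdot\tfrac12(\psi/8)^2=2^{-15}\psi^2$$

to the quadratic form in property 1. Set

$$m=\Big\lceil\max\Big\{8\log(100d),\frac{2^{28}\rho}{pq}\Big\}\Big\rceil,\qquad k=\Big\lfloor\frac d{4pqm}\Big\rfloor .$$

The hypotheses give $k\ge1$, and the dimension is $1+kpq(1+2m)\le d$.

By Hoeffding's inequality, with probability at least $1-de^{-m/8}\ge99/100$, every functional has at least $m/4$ good probes. If this fails, the pilot also plays $x(0)$ and $x(1/4)$, $t_0$ times each, in every probe. Every probe then contributes at least $2^{-15}\psi^2$. In both cases property 1 holds, because $2^{-18}mq\ge m_0$. Property 2 holds because the extra plays occur with probability at most $1/100$.

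After rescaling, $\|\theta^\star\|_2^2\le d$, probe features have norm at most $2h$, and target features have norm at most $16\epsilon$. Divide $\theta^\star$ by $\sqrt d$ and multiply all features by $\sqrt d$. All norms are now at most 1. Since $k\kappa\ge cd/m\ge c'd\min\{1/\log d,\kappa/\rho\}$, Lemma 7 proves (c). $\square$

## 6 Conclusion

We gave a follow-up budget for linear contextual bandits that depends on a pilot's uncertainty and adaptivity. Under the conditions of Corollary 3, it is minimax optimal up to constants across the range where the pilot reduces, but does not remove, the need for new data. A fixed randomized design with a down-weighted pilot attains it. Two questions remain open: the behavior inside the transition windows, and whether disclosing the policy of a mildly adaptive pilot lowers the cost.
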